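# Borsuk Numbers and the Streaming Approximability of Robust Distinct Elements in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust $F_0$ of a point set is the least number of groups of diameter at most 1 into which it can be split. Chen and Zhang studied its estimation in data streams in terms of a parameter $\delta$, the $F_0$-ambiguity. We ask for the best approximation ratio attainable in one pass and small space, for streams of length $m$ in fixed dimension $d$ with $O(\log m)$-bit coordinates.

For insertion-only Euclidean streams, the answer is $\min\{1/(1-\delta),3\}$ in the plane and $\min\{1/(1-\delta),4\}$ in three dimensions. Every larger ratio is attainable with $O(\log^2 m)$ bits, and every smaller ratio needs $\Omega(m)$ bits.

The constants 3 and 4 are Borsuk numbers. For every $d\ge2$, the insertion-only threshold between polylogarithmic and polynomial space, with unrestricted ambiguity, lies between the Borsuk numbers of $\mathbb R^{d-1}$ and $\mathbb R^d$. When deletions are allowed, the threshold in every finite-dimensional normed space is exactly the smaller of $1/(1-\delta)$ and the Borsuk number of that space.

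## 1. INTRODUCTION

Counting distinct elements becomes a geometric problem when nearby items are regarded as copies of one entity. Chen and Zhang [5] formalized this as the robust $F_0$ problem. In Euclidean spaces of constant dimension, they gave a $(1+\epsilon)$-approximation for datasets whose groups are well separated. For datasets of ambiguity $\delta$, their Theorem 3 states a relative error of $\Theta(\delta+\epsilon)$, with an unspecified constant. They expected large ambiguity to be hard, and observed that $F_0=1$ cannot be distinguished from $F_0=2$ in sublinear space. This leaves the following question.

> *For a given dimension and ambiguity, what is the best approximation ratio that a small-space streaming algorithm can achieve?*

**Motivation.** In fixed dimension, an algorithm can afford to locate sampled points to any constant precision. What it cannot afford is to decide whether a distance is slightly above or slightly below the threshold. A set that barely forms one group may need several groups after an arbitrarily small expansion. The largest possible number is the subject of Borsuk's partition problem [3]. We show that an adversary can force this whole loss on every small-space algorithm, in several natural settings.

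**Problem Definition.** Let $E=(\mathbb R^d,\|\cdot\|)$ be a normed space. The first two definitions are from [5], with the distance threshold scaled to 1.

**Definition 1 (Robust $F_0$).** For finite $S\subset E$, let $F_0(S,\alpha)$ be the least number of parts in a partition of $S$ into sets of diameter at most $\alpha$. Write $F_0(S)=F_0(S,1)$.

**Definition 2 ($F_0$-ambiguity).** A set is *well-shaped* if none of its pairwise distances lies in $(1,2]$. The ambiguity $\delta(S)$ is the least $\delta\ge0$ such that some well-shaped $S'\subseteq S$ has $F_0(S')\ge(1-\delta)F_0(S)$.

Let $\mathrm{pk}(S)$ be the largest number of points of $S$ with pairwise distances greater than 2. Such points form a well-shaped set. Conversely, one representative from each group of a well-shaped set gives such points. Hence, for nonempty $S$,

$$1-\delta(S)=\mathrm{pk}(S)/F_0(S).\tag{1}$$

A set of ambiguity zero need not be well-shaped, contrary to a remark in [5]; an example is $\{0,1,1.5,2.5\}$. We use the definition as stated, and our proofs use no theorem of [5].

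**Definition 3 (Borsuk number).** For a compact set $X$ of diameter 1, let $b(X)$ be the least number of sets of diameter less than 1 that partition $X$. Let $b(E)$ be the maximum of $b(X)$ over such $X\subset E$. For Euclidean $\mathbb R^d$ we write $b(d)$.

It is known that $b(2)=3$ [3] and $b(3)=4$ [8]. For large $d$, $1.2^{\sqrt d}\le b(d)\le(\sqrt{3/2}+o(1))^d$ [14, 19].

A *$\rho$-approximation* outputs a number in $[F_0(S)/\rho,\ F_0(S)]$ with probability at least $2/3$. We call $\rho^*$ the *threshold* if every fixed ratio above $\rho^*$ is attainable in polylogarithmic space and every fixed ratio below it needs $m^{\Omega(1)}$ bits.

**Our Contributions.** Items 1–3 concern one-pass algorithms that are promised $\delta(S)\le\delta$, where $0<\delta<1$.

1. For insertion-only Euclidean streams with $d\ge2$, every ratio below $\min\{1/(1-\delta),d+1\}$ needs $\Omega(m)$ bits (Section 4.2). Section 2 gives an algorithm with ratio $(1+\epsilon)\min\{1/(1-\delta),b(d)\}$. Together they determine the threshold for all $\delta$ when $d=2,3$, and for all $d\ge2$ when $\delta\le d/(d+1)$.

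2. In the same model, every ratio below $\min\{1/(1-\delta),b(d-1)\}$ needs polynomial space (Section 4.3). With unrestricted ambiguity, the best small-space ratio therefore lies between $b(d-1)$ and $b(d)$.

3. For streams with deletions, the threshold is exactly $\min\{1/(1-\delta),b(E)\}$ in every finite-dimensional normed space $E$ (Section 5).

4. For insertion-only Euclidean streams with $d\ge2$ and unrestricted ambiguity, ratios below $b(\lfloor d/2\rfloor)$ need polynomial space for any constant number of passes (Section 6).

A two-sided relative error $e$, as used in [5], corresponds to the ratio $(1+e)/(1-e)$. So for $d\ge2$ and $\delta\le d/(d+1)$, the optimal form of the term $\Theta(\delta)$ in their Theorem 3 is $\delta/(2-\delta)$, independently of the dimension.

**Related Work.** The lower bound of 2 in [5] comes from the diameter lower bound of Feigenbaum, Kannan and Zhang [10]. We know of no earlier streaming lower bound above 2 for Euclidean robust $F_0$ in fixed dimension. Later work treats distinct sampling [6], general metrics [21], frequency moments [17] and random projections [20]. In particular, Zhang [21] proves an $\Omega(\sqrt m)$ lower bound for a 1.1-approximation in general metrics.

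On the line, robust $F_0$ is the optimum of unit interval selection. With unrestricted ambiguity, its threshold is $3/2$ without deletions [4, 9] and $2=b(1)$ with deletions [1]. The latter bound uses augmented indexing, and Section 5 extends it to all dimensions and norms.

The closest results in the plane concern other objectives and leave gaps. For covering by unit discs, Liaw, Liu and Reiss [16] give an upper bound of $3+\epsilon$ and a lower bound of 2. For independent sets of unit squares, Cormode, Dark and Konrad [7] give $3+\epsilon$ and $5/2$.

Our algorithm follows the plan of [16]: round the points, apply shifted grids [12], and sample blocks. Our communication argument is a version of the chained index bound of [7]. Hiding one point among others on a circular arc is the idea behind the two-party bounds in [10, 16]. The main new ingredient is a geometric construction that hides an entire Borsuk configuration, one piece at a time.

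**Preliminaries.** We write $[N]=\{1,\dots,N\}$, and $|x|$ for the Euclidean norm. A stream has at most $m$ updates. A *dynamic* stream may also delete points that are present. The input $S$ is the set of points present at the end, and the ambiguity promise applies to this set.

Coordinates are binary fractions of at most $C\log m$ bits. The upper bound holds for every constant $C$, and the lower bounds for every sufficiently large constant $C$. Hidden constants may depend on $E$ and $C$. In lower bounds they may also depend on $\rho$, $\delta$ and the fixed set $X$. The lower bounds allow unlimited time and free randomness. Standard tools are stated in Appendix B.

## 2. AN UPPER BOUND FOR GENERAL DATASETS

### 2.1 The Algorithm

**The Idea.** We round the input to a fine grid and allow groups of diameter slightly above 1. The relaxed optimum can be estimated by sampling. The loss caused by the relaxation is bounded both by the ambiguity and by the Borsuk number. The second bound needs the following compactness fact, proved in Appendix A.

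**Lemma 1.** *There is $\lambda\in[1/2,1)$, depending only on $E$, such that every finite set of diameter at most 1 splits into at most $b(E)$ parts of diameter at most $\lambda$.*

**Rounding.** Put $\eta=(1/\lambda-1)/4\le1/4$. Fix a cubic grid whose cells have diameter at most $\eta$, and round each point to the lower corner of its cell. Let $\hat S$ be the rounded set and $n=|\hat S|$. Define $Z(A)=F_0(A,1+2\eta)$.

Let $h$ be a constant such that any set of grid points of diameter at most 2 spans at most $h$ consecutive grid values in each coordinate. Set

$$L=\lceil100\cdot2^d\,dh/\epsilon\rceil,\qquad k=\lceil100(Lh)^d/\epsilon^2\rceil .$$

**Algorithm 1.**

1. Partition the grid into cubic blocks of $L^d$ points, with a uniformly random shift.
2. For each $\ell=0,\dots,\lceil\log m\rceil$, select blocks pairwise independently with probability $2^{-\ell}$. Maintain a $400k$-sparse recovery sketch of the multiplicities of the rounded points in the selected blocks.
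3. Independently, maintain an estimate $\hat n$ that lies in $[n,2n]$ with probability $0.99$.
4. At the end, take the largest $\ell$ with $2^{-\ell}\hat n\ge2k$, or $\ell=0$ if there is none. Put $\pi=2^{-\ell}$ and recover the points of that level.
5. Compute $\hat W=\pi^{-1}\sum_{Q\text{ selected}}Z(\hat S\cap Q)$ by exhaustive search in each block. Output $\hat W/(1+\epsilon)^2$.

### 2.2 The Analysis

**Correctness.** Assume $S\ne\emptyset$, and write $Z=Z(\hat S)$. Rounding changes each distance by at most $2\eta$, so

$$F_0(S,1+4\eta)\le Z\le F_0(S).$$

Since $1+4\eta\le2$, the left side is at least $\mathrm{pk}(S)$. Since $\lambda(1+4\eta)=1$, Lemma 1 shows that it is also at least $F_0(S)/b(E)$. By (1),

$$\frac{F_0(S)}{\min\{1/(1-\delta(S)),\,b(E)\}}\le Z\le F_0(S).\tag{2}$$

Let $W=\sum_QZ(\hat S\cap Q)$, summed over all blocks. Then $W\ge Z\ge n/h^d$. A group of an optimal partition of $\hat S$ is cut by the blocks with probability at most $dh/L$, and it meets at most $2^d$ blocks. Hence $\mathbf E[W-Z]\le\epsilon Z/100$, and $W\le(1+\epsilon)Z$ with probability $0.99$.

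Fix the shift and a correct estimate $\hat n$. Then $\pi n<4k$, so by Markov's inequality recovery succeeds with probability $0.99$. If $\pi=1$, then $\hat W=W$. Otherwise $\pi n\ge k$. We have $\mathbf E[\hat W]=W$ and $\mathbf{Var}[\hat W]\le L^dW/\pi$, so Chebyshev's inequality gives

$$\Pr[|\hat W-W|>\epsilon W]\le\frac{(Lh)^d}{\epsilon^2\pi n}\le0.01 .$$

Thus, with probability at least $0.96$, the output lies between $\frac{1-\epsilon}{(1+\epsilon)^2}Z$ and $Z$.

**Space Complexity.** There are $O(\log m)$ sketches of $O(k\log m)$ bits each, and they dominate the space. Combining this with (2) and rescaling $\epsilon$ gives the following.

**Theorem 1.** *Fix a $d$-dimensional normed space $E$. For $1/m\le\epsilon<1$, there is a one-pass algorithm for dynamic streams that uses $O(\epsilon^{-d-2}\log^2m)$ bits and has approximation ratio $(1+\epsilon)\min\{1/(1-\delta(S)),b(E)\}$. It does not need to know $\delta(S)$.*

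The dependence on $\epsilon$ is worse than the $O(1/\epsilon^2)$ words stated in [5]. Our concern here is the ratio.

## 3. A FRAMEWORK FOR LOWER BOUNDS

**The Idea.** The stream arrives in a constant number of phases. Each phase offers $N$ candidate point sets and inserts a random subfamily of them. One candidate is *chosen*, but the choice is revealed only after the insertions, and it determines the positions of all later candidates. The unchosen candidates together form a single group. The chosen ones, if present, need many groups.

### 3.1 Hiding Trees

A *tree* of arity $N$ and depth $K$ assigns a finite set $T_u\subset E$ to every word $u\in[N]^t$ with $1\le t\le K$. Its *width* is $\max_u|T_u|$.

For a leaf $j\in[N]^K$, the *chosen sets* are $T_{j_1\dots j_t}$ for $t\in[K]$. The *decoys* are the sets $T_{j_1\dots j_{t-1}i}$ with $t\in[K]$ and $i\ne j_t$. The *left decoys* are those with $i<j_t$.

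**Definition 4 (Hiding tree).** A tree *hides $B$ with margin $\gamma\in(0,1/2]$* if:

- **(H1)** For every leaf, the union of its decoys has diameter at most $1-\gamma$.
- **(H2)** For every leaf, the union $V$ of its chosen sets has $F_0(V,1+\gamma)\ge B$.
- **(H3)** The union $U$ of all sets of the tree has diameter at most $3/2$, and $F_0(U,1-\gamma)\le B$.

The tree *left-hides* $B$ if (H1) is required only of the left decoys.

**Lemma 2.** *Fix $B,K,a$, $0<\delta<1$, and $1\le\rho<\min\{1/(1-\delta),B\}$. Suppose that for every $N\ge2$, some tree of arity $N$, depth $K$ and width $O(N^a)$ hides $B$ with margin $N^{-O(1)}$. Then a one-pass $\rho$-approximation for insertion-only streams of ambiguity at most $\delta$ needs $\Omega(m^{1/(a+1)})$ bits. If the trees left-hide $B$, the same bound holds for dynamic streams.*

*Proof.* Translate the tree to lie near the origin. Round its points to $O(\log N)$ bits, moving each by at most $\gamma/2$. Now (H1)–(H3) hold with $\gamma=0$ and with 2 in place of $3/2$.

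Choose integers $n_1\ge1$ and $n_2\ge0$ with

$$\rho<\frac{n_1B+n_2}{n_1+n_2}\le\frac1{1-\delta}.$$

They exist because such fractions are dense in $[1,B]$. We use $n_1$ translates of the tree and $n_2$ further points, placed so that these $n_1+n_2$ sites are at mutual distance greater than 2. The $n_2$ points are inserted first. Each update below is applied to all $n_1$ translates.

*The streams.* For $g\in\{0,\dots,K\}$, define a distribution $\mathcal D_g$ as follows. Independently for each $t\in[K]$, choose $j_t\in[N]$ uniformly. Then choose $x^t\in\{0,1\}^N$ uniformly subject to

$$x^t_{j_t}=1\ \text{ if }t\le g,\qquad x^t_{j_t}=0\ \text{ if }t>g .$$

Phase $t$ inserts $T_{j_1\dots j_{t-1}i}$ for every $i$ with $x^t_i=1$, in increasing order of $i$. In the dynamic case it then deletes those of these sets that have $i>j_t$. The stream has length $O(N^{a+1})$.

Under $\mathcal D_0$, only decoys remain in each translate, and only left decoys in the dynamic case. By (H1), $S$ is well-shaped and $F_0(S)\le n_1+n_2$.

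Under $\mathcal D_K$, all chosen sets are present. By (H2) and (H3), $F_0(S)=n_1B+n_2$ and $\mathrm{pk}(S)=n_1+n_2$. By (1), $\delta(S)\le\delta$.

The output therefore exceeds $n_1+n_2$ with probability at most $1/3$ under $\mathcal D_0$, and at least $2/3$ under $\mathcal D_K$.

*Consecutive distributions.* Suppose the algorithm uses $s$ bits. To compare $\mathcal D_{t-1}$ with $\mathcal D_t$, fix its random bits and all choices made before phase $t$.

Let $x\in\{0,1\}^N$ and $J\in[N]$ be uniform and independent. Conditioning on $x_J=0$ or on $x_J=1$ gives the law of $(x^t,j_t)$ under $\mathcal D_{t-1}$ or $\mathcal D_t$, respectively. The memory state $M$ after the insertions of phase $t$ is a function of $x$. Under both distributions, the rest of the run is generated from $(M,J,x_{>J})$ by the same random procedure. By the chain rule,

$$I(x_J;M,J,x_{>J})=\frac1N\sum_{i=1}^NI(x_i;M\mid x_{>i})=\frac{I(x;M)}N\le\frac sN .$$

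By Pinsker's inequality, the two output distributions have total variation distance at most $\sqrt{2s/N}$. This bound survives averaging over the fixed choices.

Summing over $t$ gives $1/3\le K\sqrt{2s/N}$, so $s\ge N/(18K^2)$. Finally, take $N=\Theta(m^{1/(a+1)})$. □

### 3.2 Building Trees from Steps

We build trees by moving the pieces of a fixed configuration through smaller and smaller distances.

**Definition 5 (Step).** Let $A,R\subset E$. An *$(r,r')$-step for $(A,R)$* consists of isometries $f_1,\dots,f_N,g_1,\dots,g_N$ of $E$. Each of them moves every point of $A\cup R$ by at most $r/2$, and for all $p\in A$ and $q\in R$:

- **(S1)** $\|f_i(p)-g_j(q)\|\le1-4r'$ whenever $i\ne j$.
- **(S2)** If $\|p-q\|\ge1-r'$, then $\|f_j(p)-g_j(q)\|\ge1+4r'$ for every $j$.

In a *left step*, (S1) is required only for $i<j$.

For the next two lemmas, let $X$ be partitioned into pieces $X_1,\dots,X_K$ of diameter at most $1/2$. Let $0<r_1\le1/100$ and $0<r_{t+1}\le r_t/2$, and put $\gamma=r_{K+1}$. Suppose that each pair $(X_t,\bigcup_{t'>t}X_{t'})$ has an $(r_t,r_{t+1})$-step $(f^t_i,g^t_i)_{i\in[N]}$. Define

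$$\varphi_{j_1\dots j_t}=g^1_{j_1}\circ\cdots\circ g^{t-1}_{j_{t-1}}\circ f^t_{j_t}.$$

For a leaf $j$ and $x\in X_t$, call $\varphi_{j_1\dots j_t}(x)$ the *chosen image* of $x$. Call the points $\varphi_{j_1\dots j_{t-1}i}(x)$ with $i\ne j_t$ its *decoy images*.

**Lemma 3.** *For every leaf:*

*(a) Every image of $x$ is within $r_1$ of $x$.*

*(b) Any two decoy images are within $1-\gamma$ of each other.*

*(c) If $p,q\in X$ and $\|p-q\|\ge1-\gamma$, their chosen images are more than $1+\gamma$ apart.*

*For left steps the same holds, with (b) restricted to the images with $i<j_t$.*

*Proof.* For an isometry $g$ and any map $f$,

$$\|g(f(x))-x\|\le\|f(x)-x\|+\|g(x)-x\|.\tag{3}$$

So displacements add under composition, and (a) follows from $\sum_tr_t/2\le r_1$. In particular, two images of points of the same piece are within $1/2+2r_1\le1-\gamma$.

Now take $p\in X_t$ and $q\in X_{t'}$ with $t<t'$, and an image of each. Cancel the common isometry $g^1_{j_1}\circ\cdots\circ g^{t-1}_{j_{t-1}}$. The two images become $f^t_i(p)$ and $g^t_{j_t}(\tilde q)$, where by (3)

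$$\|\tilde q-q\|\le\sum_{l>t}r_l/2\le r_{t+1}.$$

If the image of $p$ is a decoy image (with $i<j_t$ for left steps), (S1) bounds their distance by $1-3r_{t+1}\le1-\gamma$. This proves (b).

The points in (c) lie in different pieces. For their chosen images, (S2) gives a distance of at least $1+3r_{t+1}>1+\gamma$. □

**Lemma 4.** *Suppose also that $X$ is compact with diameter 1. Let $X$ split into $b(X)$ parts of diameter at most $\lambda_X<1$, and assume $r_1\le(1-\lambda_X)/3$. Then some tree of depth $K$ hides $b(X)$ with margin $\gamma$. Its width is $O(\gamma^{-d})$, and at most $|X|$. Left steps give a left-hiding tree.*

*Proof.* Let $Y$ be a maximal $(\gamma/4)$-separated subset of $X$. By a volume argument, $|Y|=O(\gamma^{-d})$. We claim that

$$F_0(Y,1-\gamma)\ge b(X).\tag{4}$$

Indeed, take a partition of $Y$ into parts of diameter at most $1-\gamma$, and assign each point of $X$ to the part of a nearest point of $Y$. The resulting parts have diameter at most $1-\gamma/2$.

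For $u\in[N]^t$, put $T_u=\varphi_u(Y\cap X_t)$. Lemma 3(b) gives (H1).

By Lemma 3(c), a partition of the chosen images into parts of diameter at most $1+\gamma$ pulls back to a partition of $Y$ into parts of diameter less than $1-\gamma$. So (4) gives (H2).

By Lemma 3(a), the whole tree lies within $r_1$ of $X$. It therefore has diameter at most $1+2r_1$, and splits into $b(X)$ parts of diameter at most $\lambda_X+2r_1\le1-\gamma$. This is (H3). □

## 4. INSERTION-ONLY STREAMS IN THE EUCLIDEAN SPACE

### 4.1 Steps by Rotation

Suppose all nearly diametral pairs between $A$ and $R$ lie in one hyperplane. Rotating $A$ out of that hyperplane, in either direction, then shortens all these pairs at once.

**Lemma 5.** *Let $d\ge2$ and $0<r\le1/100$. Let $A,R\subset\mathbb R^d$ satisfy $\mathrm{diam}(A\cup R)\le1$ and $\mathrm{diam}\,A\le1/100$. Call $(p,q)\in A\times R$* long *if $|p-q|>1-2r$. Suppose one hyperplane contains both points of every long pair. Then $(A,R)$ has an $(r,r')$-step with*

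$$r'=r^2/(10^5N^2).$$

*Proof.* If no pair is long, take all maps to be the identity. Otherwise fix a long pair $(p_0,q_0)$. Put $\nu=(p_0-q_0)/|p_0-q_0|$, and let $e$ be a unit normal of the hyperplane. Then $\nu\perp e$.

Move the origin to $p_0-\nu/4$. This point lies on the segment $p_0q_0$. So the hyperplane passes through the origin, and every point of $A\cup R$ has norm at most 1.

Let $(p,q)$ be long. Then $|p_0-q|\ge0.97$, and

$$\langle p_0-q,\,p_0-q_0\rangle=\tfrac12\left(|p_0-q|^2+|p_0-q_0|^2-|q-q_0|^2\right)\ge\tfrac12(0.97^2+0.98^2-1)>0.45 .$$

Thus $\langle p_0-q,\nu\rangle\ge0.45$. Since $\langle p_0,\nu\rangle=1/4$ and $|p-p_0|\le1/100$, we obtain

$$\langle p,\nu\rangle\ge\tfrac15,\qquad\langle q,\nu\rangle\le-\tfrac15,\qquad\langle p,e\rangle=\langle q,e\rangle=0.\tag{5}$$

Put $\theta=r/(4N)$ and $\tau=\theta^2/200$, so that $\tau\ge30r'$. Let $g_j$ rotate the plane spanned by $\nu$ and $e$ through the angle $j\theta$, fixing its orthogonal complement. Let $f_i(x)=g_i(x+\tau\nu)$. These maps move points of $A\cup R$ by at most $N\theta+\tau\le r/2$.

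*Condition (S1).* A pair that is not long ends at distance at most $1-r\le1-4r'$. For a long pair and $i\ne j$, put $\phi=(i-j)\theta$. Then $\theta\le|\phi|\le1$, so $1-\cos\phi\ge\theta^2/4$. By (5),

$$|g_i(p)-g_j(q)|^2=|p-q|^2+2\langle p,\nu\rangle\langle q,\nu\rangle(1-\cos\phi)\le1-\theta^2/50 .$$

Hence $|f_i(p)-g_j(q)|\le1-\theta^2/100+\tau=1-\tau\le1-4r'$.

*Condition (S2).* If $|p-q|\ge1-r'$, the pair is long. Projecting onto $p-q$ and using (5),

$$|f_j(p)-g_j(q)|=|p-q+\tau\nu|\ge|p-q|+\tau\frac{\langle\nu,p-q\rangle}{|p-q|}\ge1-r'+\tfrac25\tau\ge1+4r'.\qquad\square$$

### 4.2 The Ratio $d+1$

**The Idea.** The vertex set of a regular simplex has Borsuk number $d+1$. Lemma 5 does not apply to it, because a vertex and its neighbors lie in no hyperplane. We therefore replace one triangle of the simplex by a five-cycle, which also needs three colors.

The first vertex of the cycle has two almost coincident neighbors on the cycle. They count as one point while that vertex is being hidden. All later steps work at a much finer scale, at which they are distinct.

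**The Configuration.** Let $v_0,\dots,v_d$ be a regular simplex with unit edges in $\mathbb R^d$, where $d\ge2$. For $k\ne l$, consider the points at distance 1 from all $d-1$ vertices other than $v_k$ and $v_l$. They form a circle through $v_k$ and $v_l$, of radius $\sqrt{d/(2d-2)}>1/2$.

Let $\Gamma_{kl}$ be the shorter arc of this circle between $v_k$ and $v_l$. Its interior points see the chord $v_kv_l$ at an obtuse angle, so

$$|y-v_k|^2+|y-v_l|^2\le1\qquad(y\in\Gamma_{kl}).\tag{6}$$

**The First Level.** Let $w$ be the midpoint of $\Gamma_{12}$. It is at distance 1 from $v_0,v_3,\dots,v_d$. By (6), it is within $1/\sqrt2$ of $v_1$ and $v_2$.

The $d$ points $w,v_0,v_3,\dots,v_d$ lie in a hyperplane. So Lemma 5 applies to $A=\{w\}$ and $R=\{v_0,\dots,v_d\}$ with $r=1/100$. It gives a $(1/100,\sigma)$-step $(f_i,g_i)_{i\in[N]}$, where $\sigma=10^{-9}/N^2$.

**The Remaining Levels.** Choose $y\in\Gamma_{02}$ and $z\in\Gamma_{01}$, each at distance $\sigma$ from $v_0$. Then:

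- $y$ is at distance 1 from $v_1,v_3,\dots,v_d$.
- $z$ is at distance 1 from $v_2,v_3,\dots,v_d$.
- By (6), $|y-v_2|$ and $|z-v_1|$ are at most $1-\sigma^2/2$.
- $|y-z|\le2\sigma$.

Split $X=\{y,z,v_1,\dots,v_d\}$ into singletons, in this order. Put $r_1=\sigma^2/4$ and $r_{t+1}=r_t^2/(10^5N^2)$.

At each of these scales, the long pairs are exactly the pairs at distance 1. Each point of $X$ is at distance 1 from at most $d-1$ later points, and so lies in a hyperplane with them. Lemma 5 thus provides all $d+2$ steps. Lemma 3 gives maps $\varphi_u$ and a margin $\gamma=r_{d+3}=N^{-O(1)}$, with $\gamma<\sigma$.

Define a tree of depth $d+3$ and width 1 by

$$T_i=\{f_i(w)\},\qquad T_{iu}=g_i(\varphi_u(X_t))\quad(u\in[N]^t,\ 1\le t\le d+2).$$

By Lemma 3(a), the point of $T_{iu}$ is within $\sigma+r_1\le2\sigma$ of $g_i(v)$. Here $v=v_0$ if $X_t$ is $\{y\}$ or $\{z\}$, and otherwise $v$ is the point of $X_t$.

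**Correctness.** For (H1), two first-level decoys are within $1/100$ of each other. A first-level decoy and a deeper decoy are within $1-4\sigma+2\sigma\le1-\gamma$, by (S1). Two deeper decoys are within $1-\gamma$, by Lemma 3(b).

For (H2), join two chosen points when they are more than $1+\gamma$ apart, and name each after the point it comes from. By (S2), $w$ is at distance at least $1+2\sigma$ from each of $y,z,v_3,\dots,v_d$. By Lemma 3(c), all unit-distance pairs of $X$ are joined. So the graph contains the five-cycle

$$w,\ y,\ v_1,\ v_2,\ z,$$

the clique $v_3,\dots,v_d$, and every edge between the two. Its chromatic number is at least $3+(d-2)=d+1$, which gives (H2).

For (H3), the whole tree lies within $1/100$ of $\{w,v_0,\dots,v_d\}$, a set of diameter 1. Putting $w$ with $v_1$ splits this set into $d+1$ parts of diameter at most $1/\sqrt2$. The corresponding parts of the tree have diameter less than $0.73$.

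The tree therefore hides $d+1$, and Lemma 2 applies with $a=0$.

**Theorem 2.** *Fix $d\ge2$, $0<\delta<1$ and $1\le\rho<\min\{1/(1-\delta),d+1\}$. Every one-pass $\rho$-approximation of robust $F_0$ for insertion-only streams in Euclidean $\mathbb R^d$ with ambiguity at most $\delta$ uses $\Omega(m)$ bits.*

Since $b(2)=3$ and $b(3)=4$, Theorems 1 and 2 match for every $\delta$ in two and three dimensions.

### 4.3 The Ratio $b(d-1)$

One spare dimension makes the hyperplane condition automatic. Let $X\subset\mathbb R^{d-1}\subset\mathbb R^d$ be compact with diameter 1. Partition it into $K$ pieces of diameter at most $1/100$; the number $K$ does not depend on $N$. Set

$$r_1=\min\{1/100,(1-\lambda_X)/3\},\qquad r_{t+1}=r_t^2/(10^5N^2).$$

Lemma 5 provides every step, with $\mathbb R^{d-1}$ as the hyperplane. By Lemma 4, some tree hides $b(X)$ with margin $N^{-O(1)}$ and width $N^{O(1)}$. The width is constant if $X$ is finite. Lemma 2 now gives the following.

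**Theorem 3.** *Fix $d\ge2$, a compact $X\subset\mathbb R^{d-1}$ of diameter 1, $0<\delta<1$, and $1\le\rho<\min\{1/(1-\delta),b(X)\}$. Every one-pass $\rho$-approximation of robust $F_0$ for insertion-only streams in Euclidean $\mathbb R^d$ with ambiguity at most $\delta$ uses $m^{\Omega(1)}$ bits. If $X$ is finite, it uses $\Omega(m)$ bits.*

So the value $d+1$ does not persist in higher dimensions. Jenrich and Brouwer [13] give a finite set in $\mathbb R^{64}$ with Borsuk number at least 71. In $\mathbb R^{65}$, with unrestricted ambiguity, every ratio below 71 therefore needs linear space. The theorem also applies to infinite examples, such as the nine-dimensional one reported in [18].

## 5. DYNAMIC STREAMS IN GENERAL NORMED SPACES

With deletions we only need left steps. These can be made from translations, which are isometries of every norm and need no spare dimension.

**Lemma 6.** *Let $X\subset E$ have diameter 1, let $\kappa=1/(2d+2)$, and let $0<r\le1/100$. If $A,R\subseteq X$, $A\ne\emptyset$ and $\mathrm{diam}\,A\le\kappa$, then $(A,R)$ has a left $(r,r')$-step with $r'=\kappa r/(40N)$.*

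*Proof.* We first recall Bohnenblust's radius bound [2]. The centroid of any $d+1$ points of $X$ is within $d/(d+1)=1-2\kappa$ of each of them. By Helly's theorem, some point $o$ is within $1-2\kappa$ of all of $X$.

Fix $p_0\in A$, and put $\nu=p_0-o$ and $\theta=r/(2N)$. Then $\|\nu\|\le1$ and $r'=\kappa\theta/20$. Define

$$f_i(x)=x+i\theta\nu,\qquad g_j(x)=x+(j-\tfrac12)\theta\nu .$$

Each map moves points by at most $r/2$.

For $p\in A$ and $q\in R$, the function $\Phi(\xi)=\|p-q+\xi\nu\|$ is convex. It satisfies $\Phi(0)\le1$ and

$$\Phi(-1)=\|(p-p_0)+(o-q)\|\le1-\kappa .$$

The distance between $f_i(p)$ and $g_j(q)$ is $\Phi(\xi)$ with $\xi=(i-j+\frac12)\theta$.

If $i<j$, then $-1\le\xi\le-\theta/2$. Convexity gives $\Phi(\xi)\le1-\kappa\theta/2\le1-4r'$, which is (S1).

If $i=j$ and $\Phi(0)\ge1-r'$, convexity and $r'\le\kappa/2$ give

$$\Phi(\theta/2)\ge\Phi(0)+\tfrac\theta2\left(\Phi(0)-\Phi(-1)\right)\ge1-r'+\kappa\theta/4=1+4r',$$

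which is (S2). □

Take a compact $X$ with $b(X)=b(E)$, and partition it into a constant number of pieces of diameter at most $\kappa$. Choose $r_1$ as in Section 4.3, and put $r_{t+1}=\kappa r_t/(40N)$. Lemmas 6, 4 and 2 give a lower bound that matches Theorem 1.

**Theorem 4.** *Fix a normed space $E$ of finite dimension $d\ge1$ and $0<\delta<1$. Let $\rho^*=\min\{1/(1-\delta),b(E)\}$. For one-pass dynamic streams whose final set has ambiguity at most $\delta$, every fixed ratio above $\rho^*$ is attainable with $O(\log^2m)$ bits, and every fixed ratio below $\rho^*$ needs $m^{\Omega(1)}$ bits. If a finite set attains $b(E)$, the lower bound is $\Omega(m)$.*

## 6. MULTIPLE PASSES

A second pass could read off the chosen leaf, so Lemma 2 does not extend to several passes. In twice the dimension, however, all candidate configurations can be present together.

Let $k=\lfloor d/2\rfloor\ge1$ and $B=b(k)$. Take a compact $X\subset\mathbb R^k$ with $b(X)=B$, and split it into parts $X_1,\dots,X_B$ of diameter at most $\lambda_X<1$. By Jung's theorem we may assume $|x|^2\le k/(2k+2)$ for all $x\in X$.

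For $i\in[N]$, define an isometric embedding of $\mathbb R^k$ in $\mathbb R^{2k}\subseteq\mathbb R^d$ by

$$\psi_i(x)=\big(x\cos(i/N),\ x\sin(i/N)\big).$$

Put $\gamma=1/(32(k+1)N^2)$, with $N$ large enough that $\lambda_X\le1-4\gamma$. For $p,q\in X$, $i\ne j$ and $\phi=(i-j)/N$,

$$|\psi_i(p)-\psi_j(q)|^2=|p-q|^2\cos\phi+(|p|^2+|q|^2)(1-\cos\phi)\le1-\frac{1-\cos\phi}{k+1}\le1-8\gamma .$$

Hence $|\psi_i(p)-\psi_j(q)|\le1-4\gamma$.

We reduce from $B$-party promise disjointness. Let $Y$ be a maximal $(\gamma/4)$-separated subset of $X$. Player $t$ holds $I_t\subseteq[N]$ and inserts $(1+3\gamma)\psi_i(Y\cap X_t)$ for each $i\in I_t$.

If the sets $I_t$ are pairwise disjoint, two inserted points either have different indices $i$ or come from the same part $X_t$. The diameter is then at most $(1+3\gamma)(1-4\gamma)\le1-\gamma$.

If the sets have a common element, the stream contains a copy of $(1+3\gamma)Y$. Since $(1+\gamma)/(1+3\gamma)\le1-\gamma$, inequality (4) gives $F_0(S,1+\gamma)\ge B$.

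After rounding each point by at most $\gamma/2$, the two cases have $F_0\le1$ and $F_0\ge B$. The stream has length $O(N\gamma^{-k})=O(N^{d+1})$. An algorithm with $P$ passes and $s$ bits gives a protocol with $O(PBs)$ bits, so $Ps=\Omega(N)$.

**Theorem 5.** *Fix $d\ge2$ and $1\le\rho<b(\lfloor d/2\rfloor)$. Every $P$-pass $\rho$-approximation of robust $F_0$ for insertion-only streams in Euclidean $\mathbb R^d$, with unrestricted ambiguity, uses $\Omega(m^{1/(d+1)}/P)$ bits.*

## 7. CONCLUSION

In fixed dimension, the accuracy of one-pass estimates of robust $F_0$ is governed by $1/(1-\delta)$ and the Borsuk number. Their minimum is the exact threshold for dynamic streams in every norm. It is also the exact threshold for insertion-only Euclidean streams when $d=2,3$, and when $d\ge2$ and $\delta\le d/(d+1)$.

Two gaps remain for unrestricted ambiguity. For insertion-only Euclidean streams with $d\ge4$, we only place the best ratio between $\max\{d+1,b(d-1)\}$ and $b(d)$. For several passes, it is undetermined even in the plane, where it lies between 2 and 3.

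## APPENDIX

### A. PROOF OF LEMMA 1

The number $b(E)$ is finite, since finitely many balls of radius $1/4$ cover the unit ball.

Suppose the lemma fails. Then for each $k\ge2$, some finite set $S_k$ of diameter at most 1 has no partition into at most $b(E)$ parts of diameter at most $1-1/k$. Translate each $S_k$ to contain the origin.

The nonempty compact subsets of the unit ball form a compact space under the Hausdorff distance. So a subsequence of $(S_k)$ converges to a compact set $X$ of diameter at most 1. Split $X$ into at most $b(E)$ parts of diameter at most some $\lambda'<1$.

Assign each point of $S_k$ to the part of a nearest point of $X$. Along the subsequence, the resulting parts have diameter at most $\lambda'+o(1)$. For large $k$ this is less than $1-1/k$, a contradiction. □

### B. MATHEMATICAL TOOLS

**Support size [15].** In a dynamic stream of length $m$ over a universe of size $m^{O(1)}$, the number $n$ of items present can be estimated by some $\hat n\in[n,2n]$ with probability $0.99$, using $O(\log^2m)$ bits.

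**Sparse recovery.** Let $(c_i)$ be the multiplicities in such a stream, and fix a prime of size $m^{O(1)}$ exceeding both $m$ and the universe size. The sums $\sum_ic_i\,i^l$ modulo this prime, for $0\le l<2k$, occupy $O(k\log m)$ bits. They determine $(c_i)$ among the vectors with at most $k$ nonzero entries, because Vandermonde matrices are invertible.

**Pinsker's inequality.** If $\beta$ is a uniform bit, the laws of a random variable $V$ given $\beta=0$ and given $\beta=1$ have total variation distance at most $\sqrt{2I(\beta;V)}$, with information measured in bits.

**Helly's theorem.** A family of compact convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does.

**Jung's theorem.** A set of diameter 1 in Euclidean $\mathbb R^k$ lies in a closed ball of radius $\sqrt{k/(2k+2)}$.

**Promise disjointness [11].** Suppose $B\ge2$ players hold subsets of $[N]$ that either are pairwise disjoint, or share exactly one element and are otherwise disjoint. Deciding which case holds with probability $2/3$ takes $\Omega(N/B)$ bits of communication, with any number of rounds.
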